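# Adaptive compressive classification via two rounds of linear measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification between two Gaussian classes with arbitrary means, covariance matrices and prior probabilities, when the observation is accessible only through $k$ linear measurements, each chosen in view of the earlier outcomes. The optimal design solves a dynamic program over a continuous state space, which existing methods replace by greedy steps. We solve the design problem to within one measurement. We give an explicit lower bound on the error of every adaptive design with $k$ measurements, and show that $k$ fixed measurements followed by one adaptively chosen linear discriminant meet this bound. The result holds in every dimension and involves no unspecified constants. We also determine the value of adaptivity. For equal means, $2k$ fixed measurements are as good as $k$ adaptive ones, and the factor two cannot be improved. For unequal means the same holds up to an arbitrarily small loss in error, with a number of extra measurements that depends only on that loss.

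## 1 Introduction

We consider a classification problem with a measurement budget: a vector $X\in\mathbb R^p$ comes from one of two known Gaussian distributions $\mathcal N(\mu_g,\Sigma_g)$, $g\in\{1,2\}$, and its label has to be predicted from $k$ linear measurements $v_1^{\mathrm T}X,\dots,v_k^{\mathrm T}X$. The design is *fixed* if the directions are chosen in advance, and *adaptive* if each direction may depend on the outcomes observed so far. Fixed designs correspond to supervised linear dimension reduction. Adaptive designs arise in compressive sensing and in test-time feature acquisition, and they include all oblique decision trees of depth $k$.

Fixed designs have a long history. When $\Sigma_1=\Sigma_2$, Fisher's direction retains all the information about the label. When $\mu_1=\mu_2$, extreme generalized eigenvectors of the covariance matrices are optimal for the common divergences (Kadota and Shepp, 1967; Dwivedi et al., 2022). When both means and covariances differ, Anderson and Bahadur (1962) describe the admissible linear rules, and Chen and Kortje (2024) propose projections for the Kullback–Leibler criterion. Reboredo et al. (2016) count the fixed measurements needed to classify low-rank Gaussian classes as the noise vanishes.

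Much less is known about adaptive designs. Adaptivity is useless for linear estimation under a single Gaussian prior (Wasilkowski and Woźniakowski, 1984), and of limited use for sparse estimation (Arias-Castro et al., 2013). It does help in classification with unequal covariances. Suppose that $X=(X',X'')$ has standard normal halves in $\mathbb R^m$, with cross-covariance $\rho I$ in one class and $-\rho I$ in the other. The Bayes rule thresholds $X'^{\mathrm T}X''$. Once $X'$ is known, this statistic is a single linear measurement, so $m+1$ adaptive measurements do the work of $2m$ fixed ones.

Several adaptive procedures have been proposed for Gaussian mixtures. Duarte-Carvajalino et al. (2013) choose each direction by gradient ascent on a surrogate for the mutual information with the label. Braun et al. (2015), whose target is the signal rather than the label, point out that the optimal sequential design is a dynamic program that is usually intractable, and analyze greedy policies instead. Castro et al. (2014) and Tajer et al. (2022) obtain guarantees for detecting correlations, but they sample coordinates rather than linear combinations. To our knowledge, two basic questions have remained open even for two classes: which adaptive design should be used, and how many measurements can adaptivity save?

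We answer both. Let $R_{\rm ad}(k)$ and $R_{\rm fix}(k)$ be the optimal misclassification rates with $k$ adaptive and $k$ fixed measurements. We define a number $B_k$ by a one-dimensional integral, and construct a rule that takes $k$ fixed measurements and then thresholds one adaptive measurement. Its error $R_{\rm two}(k)$ satisfies

$$R_{\rm ad}(k+1)\le R_{\rm two}(k)\le B_k\le R_{\rm ad}(k)$$

for all parameter values. Thus the dynamic program can be avoided at the price of one measurement. We then deduce that adaptivity saves a factor of two in the worst case, and essentially no more.

The proof has two parts. First, we identify an independent component of the log-likelihood ratio that no design with $k$ measurements can reach, and cancel it. This uses the classical calculus of Hellinger transforms (Le Cam, 1986) and the splitting of a noncentral chi-squared variable into a central part and a part with zero degrees of freedom (Siegel, 1979). Second, we prove that the information carried by a difference of means, once separated from that carried by the covariances, is worth no more than one halfspace. This inequality holds for arbitrary unequal covariance matrices.

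Section 2 describes the rule, Section 3 states its optimality, and Section 4 compares adaptive with fixed designs. Section 5 lists what remains open. All proofs are in the Appendix.

**Notation:** We write $\mathbb E_2$ for expectation under class 2, $\Phi$ for the standard normal distribution function, and $X_A$ for the subvector of $X$ indexed by $A$. The conjugate transpose of a complex vector $u$ is $u^*$. Complex powers and logarithms are principal.

## 2 Two-round discriminant analysis

### 2.1 Measurement designs

We use one assumption throughout.

**Assumption 1** (Normality). *For $g=1,2$, $\mathrm{pr}(Y=g)=\pi_g>0$ and $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$, where $\Sigma_g$ is positive definite. All parameters are known.*

A design with $k$ measurements consists of a random seed $\omega$, independent of $(X,Y)$, and Borel maps $v_1,\dots,v_k$ into $\mathbb R^p$. Its outcomes are

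$$U_t=v_t(\omega,U_1,\dots,U_{t-1})^{\mathrm T}X\qquad(t=1,\dots,k),$$

and a rule is a function of the transcript $T=(\omega,U_1,\dots,U_k)$. The rate $R_{\rm ad}(k)$ is the infimum of the misclassification probability over all designs and rules. The rate $R_{\rm fix}(k)$ is the same infimum with constant $v_t$.

**Remark 1.** *Suppose that the outcomes carry independent $\mathcal N(0,\sigma^2)$ errors and the directions must be orthonormal. This is equivalent to measuring $X+\sigma W$ without error, where $W\sim\mathcal N(0,I)$ is independent. A noiseless design can be orthonormalized without loss, so our results cover this model with $\Sigma_g+\sigma^2I$ in place of $\Sigma_g$.*

An invertible affine map does not change the problem. We therefore work in the *canonical form*

$$\mu_1=\delta,\quad\Sigma_1=(I-H)^{-1},\qquad\mu_2=0,\quad\Sigma_2=I,\qquad H=\operatorname{diag}(h_1,\dots,h_p).\tag{1}$$

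The numbers $h_i<1$ are the eigenvalues of $I-\Sigma_1^{-1}\Sigma_2$, and we call them the *spectrum* of the pair. The log-likelihood ratio of class 1 to class 2 is

$$\ell(x)=x^{\mathrm T}Hx/2+\delta^{\mathrm T}(I-H)x+\text{constant}.\tag{2}$$

Let $h_1^+\ge\dots\ge h_{n_+}^+$ be the positive $h_i$, and let $h_1^-\le\dots\le h_{n_-}^-$ be the negative ones. Thus $n_+$ and $n_-$ count the positive and negative eigenvalues of $\Sigma_1-\Sigma_2$. Denote the corresponding coordinates by $X_j^+$ and $X_j^-$. Let $A_k$ index those with $j\le k$, so that

$$\operatorname{card}(A_k)=\min(k,n_+)+\min(k,n_-)\le2k.$$

### 2.2 Review of the Anderson–Bahadur rules

Let $\Sigma(z)=(1-z)\Sigma_1+z\Sigma_2$. The linear rules of Anderson and Bahadur (1962) have directions of the form $\Sigma(\alpha)^{-1}\delta$. We select $\alpha$ by means of the rational function

$$K(z)=\frac{z(1-z)}2\,\delta^{\mathrm T}\Sigma(z)^{-1}\delta=\frac{z(1-z)}2\sum_{i:\,\delta_i\ne0}\frac{\delta_i^2(1-h_i)}{1-zh_i}.\tag{3}$$

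Let $J=\{\alpha\in\mathbb R:\ 1-\alpha h_i>0\text{ whenever }\delta_i\neq0\}$, an open interval containing $[0,1]$. If $\delta\ne0$, then $K$ is strictly concave on $J$; see (C.1).

Given class weights $w_1,w_2>0$, put $\tau=\log(w_2/w_1)$ and $F(z)=K(z)+\tau z$. If $\delta\ne0$ and $F$ has a maximizer $\alpha$ in $J$, we assign $x$ to class 1 if and only if

$$v^{\mathrm T}x>\alpha\,v^{\mathrm T}v,\qquad v_i=\frac{\delta_i(1-h_i)}{1-\alpha h_i},\tag{4}$$

with $v_i=0$ when $\delta_i=0$. Otherwise we assign every $x$ to a class of largest weight. In both cases we refer to the result as rule (4).

### 2.3 The proposed rule

The first round measures the positive and negative coordinates in pairs:

$$U_j=|h_j^+|^{1/2}X_j^++|h_j^-|^{1/2}X_j^-\qquad(j=1,\dots,k),\tag{5}$$

where a term is omitted if its coordinate does not exist. The weights make the quadratic part of (2) vanish along the unmeasured direction of each pair. This is the familiar fact that a quadratic function is affine on the translates of an isotropic subspace.

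Let $m=\min(k,n_+,n_-)$. For $j\le m$, let $t_j=h_j^+-h_j^-$ and define the unit vector $q_j$ by

$$q_j^{\mathrm T}X=t_j^{-1/2}\big(|h_j^-|^{1/2}X_j^+-|h_j^+|^{1/2}X_j^-\big).$$

The unmeasured part of $X$ is $\xi=(q_1^{\mathrm T}X,\dots,q_m^{\mathrm T}X,X_{A_k^c})$.

**Proposition 1.** *Given $U=(U_1,\dots,U_k)$, the coordinates of $\xi$ are independent in each class. In class 2 they are standard normal. In class 1, $X_{A_k^c}$ keeps its unconditional distribution, and*

$$q_j^{\mathrm T}X\mid U\sim\mathcal N\big\{q_j^{\mathrm T}(I-H)\delta+|h_j^+h_j^-/t_j|^{1/2}U_j,\ 1\big\}\qquad(j\le m).$$

Within each pair, the first round has turned a difference of variances into a difference of conditional means. The second round collects all these differences at once.

The *two-round rule* observes (5), and then applies rule (4) to the two conditional distributions of $\xi$, with weights $w_g=\mathrm{pr}(Y=g\mid U)$. By Proposition 1 these distributions are already in canonical form. The rule uses $k+1$ measurements and needs only one bit of the last. We denote its misclassification rate by $R_{\rm two}(k)$.

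### 2.4 Computation

One generalized eigendecomposition gives (1) and (5) in $O(p^3)$ operations. The first round depends on neither the means nor the priors. For a new observation, $\alpha$ is the root of the decreasing function $F'$, and each evaluation of $F'$ takes $O(p)$ operations. Returning the last direction to the original coordinates takes one matrix–vector product.

### 2.5 Connection with linear and quadratic discriminant analysis

If $\Sigma_1=\Sigma_2$, then $v=\delta$ and $\alpha=1/2+\tau/(\delta^{\mathrm T}\delta)$, so rule (4) is the Bayes linear discriminant rule. If $k\ge\max(n_+,n_-)$, the two conditional covariance matrices in Proposition 1 are equal. The second round is then the conditional Bayes rule, and the two-round rule coincides with quadratic discriminant analysis on all of $X$. The next section concerns every budget, including those too small to recover the quadratic rule.

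## 3 Optimality among all adaptive designs

Call a real random variable $S$ a *likelihood variable* if $\mathbb Ee^S=1$. Its *transform* is $\mathbb Ee^{zS}$ on the strip $0\le\operatorname{Re}z\le1$, and the transform determines its law. Under class 2, $\ell(X)$ is a likelihood variable, and a Gaussian integral gives

$$\varphi(z)=\mathbb E_2e^{z\ell(X)}=e^{-K(z)}\prod_{i=1}^pc_{h_i}(z),\qquad c_h(z)=\frac{(1-h)^{z/2}}{(1-zh)^{1/2}}.\tag{6}$$

We keep the whole mean factor, but only the covariance factors indexed by $A_k$:

$$\varphi_k(z)=e^{-K(z)}\prod_{i\in A_k}c_{h_i}(z).\tag{7}$$

**Proposition 2.** *The function $\varphi_k$ is the transform of a likelihood variable $S_k$, and*

$$B_k:=\mathbb E\min(\pi_1e^{S_k},\pi_2)=\frac{(\pi_1\pi_2)^{1/2}}{2\pi}\int_{-\infty}^{\infty}\frac{(\pi_1/\pi_2)^{iy}\,\varphi_k(1/2+iy)}{1/4+y^2}\,dy.$$

The log-likelihood ratio of a transcript is $\ell_T=\log\mathbb E_2(e^{\ell(X)}\mid T)$. The best rule based on $T$ has error $\mathbb E_2\min(\pi_1e^{\ell_T},\pi_2)$. We first show that $S_k$ is more informative than every transcript, in the sense of Blackwell (1953).

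**Theorem 1.** *Let Assumption 1 hold. For every design with $k$ measurements and every convex $f:(0,\infty)\to\mathbb R$,*

$$\mathbb E_2f(e^{\ell_T})\le\mathbb Ef(e^{S_k}).$$

*In particular, $R_{\rm ad}(k)\ge B_k$.*

The bound applies to all $f$-divergences at once, and hence also to the mutual information with the label. It also shows that every oblique decision tree of depth $k$ has error at least $B_k$.

Next, we show that the bound is met with one more measurement.

**Theorem 2.** *Let Assumption 1 hold. For every $k\ge0$, $R_{\rm two}(k)\le B_k$. Consequently,*

$$B_{k+1}\le R_{\rm ad}(k+1)\le R_{\rm two}(k)\le B_k\le R_{\rm ad}(k).$$

Theorem 2 determines the adaptive measurement complexity to within one. If $k$ is the least integer for which $B_k$ is at most a target error, then $k$ measurements are necessary and $k+1$ are sufficient.

The theorem is not immediate from Proposition 1. After the first round the conditional covariance matrices are in general still unequal, so no single measurement is sufficient for the remaining mean difference. Theorem 4 in Appendix C shows that one halfspace nevertheless does at least as well as the entire mean factor.

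## 4 Comparison with fixed designs

### 4.1 Twice as many fixed measurements suffice

For $0<\alpha<1$, let $D_\alpha(T)=-\{\alpha(1-\alpha)\}^{-1}\log\mathbb E_2e^{\alpha\ell_T}$ be the normalized Chernoff distance. Its limits $D_0(T)$ and $D_1(T)$ are the two Kullback–Leibler divergences.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $\mu_1=\mu_2$, then $R_{\rm fix}(2k)\le R_{\rm ad}(k)$. If in addition $\Sigma_1-\Sigma_2$ is semidefinite, then $R_{\rm fix}(k)=R_{\rm ad}(k)=B_k$.*

*(b) For arbitrary means, every $\varepsilon>0$ and every integer $r\ge0$,*

$$R_{\rm fix}(2k+r)\le(1+\varepsilon)R_{\rm ad}(k)+(1+\varepsilon)^{-r}.$$

*(c) For arbitrary means and $\alpha\in[0,1]$, the at most $2k+1$ fixed measurements $X_{A_k}$ and $\delta^{\mathrm T}\Sigma(\alpha)^{-1}X$ have $D_\alpha$ at least as large as that of any design with $k$ measurements.*

By part (a), adaptivity is of no use at all for detecting a centered Gaussian signal in Gaussian noise. With equal means, a gain requires each class to have the larger variance in some direction. In part (b), the number of extra measurements needed for a given accuracy does not depend on $k$, $p$ or the parameters.

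### 4.2 The factor two is attained

Let $R_*$ be the Bayes error based on all of $X$.

**Proposition 3.** *Suppose that $\ell-\log(\pi_2/\pi_1)$ takes both signs. The least $k$ with $R_{\rm ad}(k)=R_*$ is $\max(n_+,n_-)$ or $\max(n_+,n_-)+1$. The least $k$ with $R_{\rm fix}(k)=R_*$ is $n_++n_-$ or $n_++n_-+1$.*

With $n_+=n_-=k-1$, matching $k$ adaptive measurements therefore takes at least $2k-2$ fixed ones. The difference in error need not be small.

**Proposition 4.** *Fix $\Delta>0$ and $\gamma\in(0,2]$. Let $\pi_1=\pi_2$, $\delta=0$, $n_+=n_-=k-1$ and $h_j^\pm=\pm\Delta k^{-1/2}$. As $k\to\infty$,*

$$R_{\rm ad}(k)\to\Phi(-\Delta/2),\qquad R_{\rm fix}(\lfloor\gamma k\rfloor)\to\Phi\{-\Delta(\gamma/8)^{1/2}\}.$$

For $\Delta=4.65$, the limiting error with $k$ measurements is about 1% for the best adaptive design and 5% for the best fixed design. The two limits agree only at $\gamma=2$.

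## 5 Discussion

For two Gaussian classes, one fixed round and one additional linear discriminant do as well as any adaptive design. We have not found the exact optimum at a given budget, which lies between $B_k$ and $B_{k-1}$. For unequal means, we also have not shown that the loss in Theorem 3(b) can be removed with a bounded number of extra measurements.

Our analysis treats the parameters as known and is limited to two classes. With more classes the covariance matrices cannot in general be diagonalized together, and early outcomes can indicate which pair of classes remains to be separated. It would be interesting to know how many rounds are needed in that setting.

# Appendix

Appendix C does not rely on the other appendices. Propositions 1–2 are used in the proofs of Theorems 1–3, and Theorems 1–2 are used in the proofs of Propositions 3–4.

## Appendix A Proofs of propositions

*Proof of Proposition 1.* The coordinates of $X$ are independent in each class. For $j>m$, $U_j$ is either zero or a nonzero multiple of one coordinate in $A_k$. It is therefore enough to treat one pair with $j\le m$.

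Define the unit vector $f_j$ by $f_j^{\mathrm T}X=t_j^{-1/2}U_j$. Then

$$q_j^{\mathrm T}f_j=0,\qquad q_j^{\mathrm T}Hq_j=0,\qquad q_j^{\mathrm T}Hf_j=|h_j^+h_j^-|^{1/2}.$$

In class 2, $q_j^{\mathrm T}X$ is standard normal and independent of $U_j$. By (2), for fixed $U_j$ the function $\ell$ is affine in $q_j^{\mathrm T}X$, with slope $q_j^{\mathrm T}(I-H)\delta+|h_j^+h_j^-/t_j|^{1/2}U_j$. The conditional law in class 1 is the exponential tilt of $\mathcal N(0,1)$ by this slope, which is the stated distribution. □

*Proof of Proposition 2.* Sums of independent likelihood variables are likelihood variables, and their transforms multiply. The first claim thus follows from Lemma 1. The formula is Lemma 3 with $\alpha=1/2$, applied to $S_k+\log(\pi_1/\pi_2)$. □

*Proof of Proposition 3.* Let $\tau=\log(\pi_2/\pi_1)$. For $k=\max(n_+,n_-)$ we have $\varphi_k=\varphi$, so $B_k=R_*$, and Theorem 2 gives $R_{\rm ad}(k+1)=R_*$.

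Let $k<\max(n_+,n_-)$. By (6) and (7), $\ell(X)$ has, under class 2, the law of $S_k+Z$, where

$$Z=\sum_{i\notin A_k}\{h_iW_i^2+\log(1-h_i)\}/2$$

and the $W_i$ are standard normal, independent of each other and of $S_k$. We have $\mathbb Ee^Z=1$, so Jensen's inequality gives $R_*\le B_k$. Equality requires that, for almost every value of $S_k$, the variable $S_k+Z-\tau$ does not take both signs with positive probability. But $Z$ is unbounded above or below. In the first case equality forces $\ell\ge\tau$ almost surely, and in the second it forces $\ell\le\tau$. Both contradict the assumption. Hence $R_{\rm ad}(k)\ge B_k>R_*$.

For fixed designs, $\ell$ is a function of the $n_++n_-$ coordinates with $h_i\ne0$ and one further linear form. Conversely, suppose that $R_{\rm fix}(k)=R_*$ with $k\le p$. By compactness and continuity, the infimum is attained at some $V\in\mathbb R^{p\times k}$ with orthonormal columns. The Bayes rule is unique almost everywhere, so it agrees almost everywhere with a function of $V^{\mathrm T}x$.

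Let $V^{\mathrm T}u=0$. Then no line parallel to $u$ meets both of the nonempty open sets $\{\ell>\tau\}$ and $\{\ell<\tau\}$. If $u^{\mathrm T}Hu\ne0$, all such lines meet the same one of these sets, and the other set would be empty. Hence $\ell$ is affine on each such line, and its slope $u^{\mathrm T}\nabla\ell(x)$ must vanish for every $x$. This gives $Hu=0$, so $k\ge\operatorname{rank}(H)=n_++n_-$. □

*Proof of Proposition 4.* A fixed design of rank $n\le2k$ produces a centered Gaussian pair. Its variance ratios lie between the extreme ratios of the original pair, so its spectrum satisfies $|h_i'|\le\Delta k^{-1/2}$. For each fixed $z$,

$$\sum_{i=1}^n\log c_{h_i'}(z)=-z(1-z)d^2/2+O(k^{-1/2}),\qquad d^2=\sum_{i=1}^nh_i'^2/2.$$

Along any sequence of designs for which $d$ converges to some $d_0$, the log-likelihood ratio converges in law to $\mathcal N(-d_0^2/2,d_0^2)$, and the error converges to $\Phi(-d_0/2)$. If $n\le\gamma k$, then $d^2\le\gamma\Delta^2/2$, and measuring coordinates attains this bound in the limit. This proves the second claim, and also that $R_*\to\Phi(-\Delta/2)$. Finally, $R_{\rm ad}(k)=R_*$ by Theorem 2, because $B_{k-1}=R_*$. □

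## Appendix B Proofs of main theorems

We write

$$\psi_k(z)=\prod_{i\notin A_k}c_{h_i}(z).$$

This function is deterministic, has no zeros on the strip, and satisfies $\varphi=\varphi_k\psi_k$.

*Proof of Theorem 1.* Let $N$ and $\varphi_T$ be as in Lemma 2. The matrix $N$ has at least $p-k$ orthonormal columns. By Cauchy's interlacing theorem, the $j$th largest eigenvalue of $N^{\mathrm T}HN$ is at least $h_{j+k}^+$ for $j\le n_+-k$. Likewise, its $j$th smallest eigenvalue is at most $h_{j+k}^-$ for $j\le n_--k$.

Thus every nonzero $h_i$ with $i\notin A_k$ is matched to its own eigenvalue of $N^{\mathrm T}HN$, which has the same sign and at least the same absolute value. Apply (6) to the conditional pair, and note that $c_0=1$. Lemma 1 then shows that, for almost every value of $T$, the ratio $\varphi_T/\psi_k$ is the transform of a likelihood variable.

The characteristic functions $y\mapsto\varphi_T(iy)/\psi_k(iy)$ are measurable in $T$, so these laws form a Markov kernel. Draw $T$ under class 2, and draw $S'$ from this kernel. Then $\mathbb E(e^{S'}\mid T)=1$, and Lemma 2 gives

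$$\mathbb Ee^{z(\ell_T+S')}=\frac{\mathbb E_2\{e^{z\ell_T}\varphi_T(z)\}}{\psi_k(z)}=\frac{\varphi(z)}{\psi_k(z)}=\varphi_k(z).\tag{B.1}$$

Hence $\ell_T+S'$ has the law of $S_k$, whatever the design. Since $e^{\ell_T}=\mathbb E(e^{\ell_T+S'}\mid T)$, the conditional Jensen inequality proves the first claim. Taking $f(x)=-\min(\pi_1x,\pi_2)$ proves the second. □

*Proof of Theorem 2.* Take $T=U$ from (5), so that $N^{\mathrm T}X=\xi$. By Proposition 1, the spectrum of the conditional pair consists of zeros and the $h_i$ with $i\notin A_k$. Therefore $\varphi_U/\psi_k=e^{-K_U}$, where $K_U$ is the function (3) of the conditional pair. Let $M_U$ have conditional transform $e^{-K_U}$ given $U$. By (B.1), $\ell_U+M_U$ has the law of $S_k$.

Let $e_g(U)$ be the conditional probability that the second round misclassifies an observation from class $g$. The weights in that round are proportional to $\pi_1e^{\ell_U}$ and $\pi_2$. By Theorem 4,

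$$\pi_1e^{\ell_U}e_1(U)+\pi_2e_2(U)\le\mathbb E\{\min(\pi_1e^{\ell_U+M_U},\pi_2)\mid U\}.$$

Under class 2, the left side has expectation $R_{\rm two}(k)$ and the right side has expectation $B_k$. The remaining inequalities follow from Theorem 1 and the definition of $R_{\rm ad}(k+1)$. □

*Proof of Theorem 3.* Write $A=A_k$, and let $\ell_A$ be the log-likelihood ratio of $X_A$. If $A^c$ is empty, then $X_A=X$ and parts (b) and (c) are immediate, so in those parts we assume that it is not.

(a) If $\delta=0$, then $\varphi_k$ is the transform of $\ell_A$. The best rule based on $X_A$ therefore has error $B_k\le R_{\rm ad}(k)$. We have $\operatorname{card}(A)\le2k$ in general, and $\operatorname{card}(A)\le k$ in the semidefinite case.

(b) By (7), $S_k$ has the law of $\ell_A+M$, where $M$ is independent and its transform is the mean factor of $X_{A^c}$. Observe $X_A$, and apply rule (4) to $X_{A^c}$ with the posterior weights. As in the previous proof, Theorem 4 shows that the total error is at most $B_k$. Let $e_g(X_A)$ be the conditional errors. We now restrict the second step to $r$ directions.

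For $\eta\in(0,1)$, consider the halfspace rules on $X_{A^c}$ whose class 1 error equals $\eta$. Let $L_\eta$ be one with the smallest class 2 error; it exists by compactness of the sphere. Let $L_1$ always predict class 2. Any halfspace rule with class 1 error at most $\eta$ has class 2 error at least that of $L_\eta$, as is seen by moving its threshold. The same holds for the constant rules.

Given $X_A$, use $L_\eta$ with the smallest $\eta\in\{(1+\varepsilon)^{-j}:j=0,\dots,r\}$ such that $\eta\ge e_1(X_A)$. The conditional class 2 error does not increase, and the conditional class 1 error is at most $(1+\varepsilon)e_1(X_A)+(1+\varepsilon)^{-r}$. The new rule is a function of at most $2k+r$ fixed measurements. Its error is at most $(1+\varepsilon)B_k+(1+\varepsilon)^{-r}$, and Theorem 1 completes the proof.

(c) Let $g_h(\alpha)=-\{\alpha(1-\alpha)\}^{-1}\log c_h(\alpha)\ge0$, extended to $[0,1]$ by continuity. Theorem 1 with $f(x)=-x^\alpha$, followed by a limit at the endpoints, gives

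$$D_\alpha(T)\le\sum_{i\in A}g_{h_i}(\alpha)+\delta^{\mathrm T}\Sigma(\alpha)^{-1}\delta/2.\tag{B.2}$$

Let the columns of $V$ be a basis for the span of the stated directions. The measurements are equivalent to $X_A$ together with at most one linear form in $X_{A^c}$, so their spectrum contains the $h_i$ with $i\in A$. Since $\Sigma(\alpha)^{-1}\delta$ lies in the span of $V$,

$$V\{V^{\mathrm T}\Sigma(\alpha)V\}^{-1}V^{\mathrm T}\delta=\Sigma(\alpha)^{-1}\delta.$$

This identity is used for $\alpha\in\{0,1\}$ by Gaynanova and Wang (2017, proof of Proposition 4); it follows by substituting $\delta=\Sigma(\alpha)Vc$. It shows that the projection preserves the mean term in (B.2). By (6), $D_\alpha(V^{\mathrm T}X)$ is at least the right side of (B.2). □

## Appendix C Supporting theorems and lemmas

For $h\ne0$, each term of (3) has the partial fraction form

$$\frac{z(1-z)d^2(1-h)}{2(1-zh)}=\frac{d^2(1-h)}{2h}\,z-\frac{d^2(1-h)^2}{2h^2}\Big(\frac1{1-zh}-1\Big).\tag{C.1}$$

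Hence, if $\delta\ne0$, then $K$ is strictly concave on $J$ and tends to $-\infty$ at each finite endpoint of $J$.

**Lemma 1.** *The following are transforms of likelihood variables: (a) $c_h$, for $h<1$; (b) $c_{h'}/c_h$, for $h,h'<1$ with $hh'>0$ and $|h'|\ge|h|$; (c) $e^{-K}$, for any Gaussian pair. In (c), the variable $M$ satisfies $\mathbb Ee^{zM}=e^{-K(z)}$ whenever $\operatorname{Re}z\in J$.*

*Proof.* All three functions equal one at $z=1$, so it suffices to find random variables with these transforms.

(a) Take $\{hW^2+\log(1-h)\}/2$ with $W$ standard normal.

(b) Let $\sigma$ be the sign of $h$. By Frullani's integral,

$$\log c_{h'}(z)-\log c_h(z)=\frac z2\log\frac{1-h'}{1-h}+\int_0^\infty(e^{\sigma zs}-1)\,\frac{e^{-s/|h'|}-e^{-s/|h|}}{2s}\,ds.$$

The last fraction is nonnegative and integrable. This is therefore the cumulant function of a shifted compound Poisson variable.

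(c) Take a sum of independent variables, one for each term of (3). If $h_i=0$, use $\mathcal N(-\delta_i^2/2,\delta_i^2)$. Otherwise, by (C.1), use a constant plus a Poisson number of independent jumps, each distributed as $h_i$ times a standard exponential variable. □

**Lemma 2.** *Let $T$ be the transcript of a design. Let the columns of $N$ be an orthonormal basis for the orthogonal complement of its realized directions. Given $T$, the two class distributions of $N^{\mathrm T}X$ form a Gaussian pair whose spectrum consists of the eigenvalues of $N^{\mathrm T}HN$. The transform $\varphi_T$ of this pair satisfies*

$$\varphi(z)=\mathbb E_2\{e^{z\ell_T}\varphi_T(z)\}.$$

*Proof.* Work under class 2, and condition on the seed and the first $t$ outcomes. The projection of $X$ on the span of the first $t$ directions is then known, and its projection on the orthogonal complement is standard normal. This follows by induction, because the next direction is conditionally constant and orthogonal projections of a standard normal vector are independent.

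Thus $X=x_T+N\xi$, where $x_T$ is a function of $T$ and $\xi\mid T\sim\mathcal N(0,I)$. By Bayes' formula, the conditional law in class 1 has density $\exp\{\ell(x_T+N\xi)-\ell_T\}$ with respect to this one. By (2), it is Gaussian with precision matrix $I-N^{\mathrm T}HN$. Finally, $\varphi_T(z)=\mathbb E_2(e^{z\{\ell(X)-\ell_T\}}\mid T)$, which gives the identity. If the complement is trivial, then $\varphi_T=1$. □

**Lemma 3.** *Let $\alpha\in\mathbb R\setminus\{0,1\}$, and let $S$ satisfy $\mathbb Ee^S<\infty$ and $\mathbb Ee^{\alpha S}<\infty$. Then*

$$\mathbb E\min(e^S,1)=\chi+\frac1{2\pi i}\int_{\alpha-i\infty}^{\alpha+i\infty}\frac{\mathbb Ee^{zS}}{z(1-z)}\,dz,$$

*where $\chi=1$ if $\alpha<0$, $\chi=0$ if $0<\alpha<1$, and $\chi=\mathbb Ee^S$ if $\alpha>1$.*

*Proof.* For constant $S$, close the contour to the left if $S\ge0$ and to the right if $S<0$. The residues at $0$ and $1$ are $1$ and $-e^S$. The general case follows by Fubini's theorem. □

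The next two lemmas share the following setting. Suppose that every $\delta_i$ is nonzero. Fix $\alpha\in J$, and put

$$\beta=1-\alpha,\qquad\tau=-K'(\alpha),\qquad F(z)=K(z)+\tau z,$$

$$v=\Sigma(\alpha)^{-1}\delta,\qquad s_g=(v^{\mathrm T}\Sigma_gv)^{1/2},\qquad a=\alpha s_2,\qquad b=\beta s_1.$$

The matrix $\Sigma(\alpha)$ is positive definite. At $z=\alpha$, the function $\delta^{\mathrm T}\Sigma(z)^{-1}\delta$ has value $\alpha s_2^2+\beta s_1^2>0$ and derivative $s_1^2-s_2^2$. It follows that

$$\tau=(a^2-b^2)/2,\qquad F(\alpha)=a^2/2,\qquad a+b>0.\tag{C.2}$$

The last inequality is clear for $\alpha\in[0,1]$. If $\alpha>1$, then $a^2>\alpha|\beta|s_1^2>b^2$, and the case $\alpha<0$ is symmetric.

We will move the integral of Lemma 3 to a path of steepest descent, as in saddlepoint approximation (Lugannani and Rice, 1980), but we will compare integrands exactly. The parametrization of the path by a radius is analogous to that of the spine of a Rogers function in Kwaśnicki (2019).

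**Lemma 4.** *Suppose that some $h_i$ is zero. There is a continuous, locally rectifiable, piecewise smooth path $\Gamma$ from $\alpha$ to infinity in the closed upper half-plane with the following properties.*

*(i) It avoids the poles of $F$, and its real part is bounded.*

*(ii) Along it, $F$ is real, nondecreasing and tends to $+\infty$.*

*(iii) It meets $J$ only at its starting point.*

*Proof.* By (C.1) and $F'(\alpha)=0$,

$$F(\alpha+\zeta)=F(\alpha)-\sum_i\frac{\kappa_i\zeta^2}{1+\gamma_i\zeta},\qquad\kappa_i=\frac{\delta_i^2(1-h_i)^2}{2(1-\alpha h_i)^3}>0,\qquad\gamma_i=\frac{-h_i}{1-\alpha h_i}.\tag{C.3}$$

Let $\zeta=x+iy$ with $y>0$ and $|\zeta|=r$. Direct calculation gives $\operatorname{Im}F(\alpha+\zeta)=-yG(r,x)$, where

$$G(r,x)=\sum_i\frac{\kappa_i(2x+\gamma_ir^2)}{1+2\gamma_ix+\gamma_i^2r^2},\qquad\frac{\partial G}{\partial x}=\sum_i\frac{2\kappa_i}{(1+2\gamma_ix+\gamma_i^2r^2)^2}>0.$$

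Let $x(r)$ be the zero of $G(r,\cdot)$ in $(-r,r)$ if there is one. Otherwise, let $x(r)=r$ if $G(r,\cdot)$ is negative, and $x(r)=-r$ if it is positive. Define

$$\Gamma(r)=\alpha+x(r)+iy(r),\qquad y(r)=\{r^2-x(r)^2\}^{1/2},\qquad\Gamma(0)=\alpha.$$

The path is continuous because $G$ is continuous and strictly increasing in $x$. It is also semialgebraic. Hence finitely many points cut $(0,\infty)$ into open intervals on each of which $x$ and $y$ are smooth and monotone, and either $y>0$ or $y\equiv0$.

(i) A pole with $\gamma_i>0$ lies at $\zeta=-r$, where $r=1/\gamma_i$. For this radius, $G(r,x)\to-\infty$ as $x\downarrow-r$, so $x(r)\ne-r$. The case $\gamma_i<0$ is symmetric.

Let $\kappa>0$ be the sum of the $\kappa_i$ with $\gamma_i=0$. For fixed $x$,

$$G(r,x)\to2\kappa x+\sum_{\gamma_i\ne0}\kappa_i/\gamma_i\qquad(r\to\infty).$$

By monotonicity in $x$, $x(r)$ converges to the zero of this affine function.

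(ii) By construction, $F$ is real on $\Gamma$. At a real point $\zeta=x$ that is not a pole, $F'(\alpha+x)=-G(|x|,x)$. Thus $F'\ge0$ where $x(r)=r$, and $F'\le0$ where $x(r)=-r$. So $F$ is nondecreasing along the real pieces.

On a nonreal piece write $\zeta=re^{i\theta}$. Since $G=0$ there,

$$\operatorname{Re}\{\zeta F'(\alpha+\zeta)\}=\frac{\partial}{\partial\theta}\operatorname{Im}F=y^2\,\frac{\partial G}{\partial x}>0.$$

Along the path, $dr/r+i\,d\theta=dF/(\zeta F')$ and $dF$ is real. Taking real parts gives $dF/dr>0$. Finally, (C.3) gives $F(\alpha+\zeta)=-\kappa\zeta^2+O(|\zeta|)$ at infinity, so $F\to+\infty$ along $\Gamma$.

(iii) We have $F\ge F(\alpha)$ on $\Gamma$, whereas $F<F(\alpha)$ on $J\setminus\{\alpha\}$ by strict concavity. □

For $z\ne0,1$ in the closed upper half-plane, let $\Theta(z)=\arg\{z/(1-z)\}\in[0,\pi]$. For $\alpha\notin\{0,1\}$ and $t\ge0$, let

$$\Theta_0(t)=\arg(a+it)+\arg(b+it).$$

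Since $a+b>0$, this angle also lies in $[0,\pi]$.

**Lemma 5.** *Let $\alpha\notin\{0,1\}$. If $\operatorname{Im}z>0$ and $F(z)=(a^2+t^2)/2$ for some $t\ge0$, then $\Theta(z)\ge\Theta_0(t)$.*

*Proof.* Put

$$u=\Sigma(z)^{-1}\delta,\qquad Q_g=u^*\Sigma_gu>0,\qquad\rho_1=(b^2+t^2)^{1/2},\qquad\rho_2=(a^2+t^2)^{1/2}.$$

Since $\delta=\Sigma(z)u$ is real, $\delta^{\mathrm T}=u^*\Sigma(\bar z)$. Together with the hypothesis and (C.2), this gives two expressions for $\delta^{\mathrm T}u$:

$$\delta^{\mathrm T}u=\bar zQ_2+(1-\bar z)Q_1,\qquad\delta^{\mathrm T}u=\frac{\rho_2^2}z+\frac{\rho_1^2}{1-z}.$$

The numbers $\bar z$ and $1-\bar z$ are linearly independent over $\mathbb R$. Hence $Q_2=\rho_2^2/|z|^2$ and $Q_1=\rho_1^2/|1-z|^2$, and so

$$|\delta^{\mathrm T}u|^2=\rho_2^2Q_2+\rho_1^2Q_1+2\rho_1\rho_2(Q_1Q_2)^{1/2}\cos\Theta(z).\tag{C.4}$$

We also have $\delta^{\mathrm T}u=v^{\mathrm T}\Sigma(\alpha)u=\alpha v^{\mathrm T}\Sigma_2u+\beta v^{\mathrm T}\Sigma_1u$. We claim that

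$$|\delta^{\mathrm T}u|^2\le(aQ_2^{1/2}+bQ_1^{1/2})^2.\tag{C.5}$$

If $\alpha,\beta>0$, apply the Cauchy–Schwarz inequality to the two terms separately. If $\alpha\beta<0$, apply it with the positive definite matrix $\Sigma(\alpha)$:

$$|\delta^{\mathrm T}u|^2\le(\alpha s_2^2+\beta s_1^2)(\alpha Q_2+\beta Q_1)=(aQ_2^{1/2}+bQ_1^{1/2})^2+\alpha\beta(s_2Q_1^{1/2}-s_1Q_2^{1/2})^2.$$

The last term is nonpositive, which proves (C.5). Combining (C.4) and (C.5),

$$\rho_1\rho_2\cos\Theta(z)\le ab-t^2\,\frac{Q_1+Q_2}{2(Q_1Q_2)^{1/2}}\le ab-t^2=\rho_1\rho_2\cos\Theta_0(t).$$

Both angles lie in $[0,\pi]$, so the result follows. □

**Theorem 4** (One halfspace matches the mean factor). *Consider any Gaussian pair and weights $w_1,w_2>0$. Let $M$ have transform $e^{-K}$, and let $e_g$ be the error probability of rule (4) in class $g$. Then*

$$w_1e_1+w_2e_2\le\mathbb E\min(w_1e^M,w_2).$$

*Proof.* If $\delta=0$, both sides equal $\min(w_1,w_2)$. Otherwise, discard the coordinates with $\delta_i=0$, which affect neither side. We proceed in four steps.

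1. *The case without a maximizer.* Suppose that $F$ has no maximizer in $J$. By concavity and the behavior of $K$ at finite endpoints, $F$ is either increasing with $\sup J=\infty$, or decreasing with $\inf J=-\infty$. In the first case, $\mathbb Ee^{z(M-\tau)}=e^{-F(z)}\le1$ for all $z>0$. Hence $M\le\tau$ almost surely, and the right side equals $w_1$. In the second case $M\ge\tau$ almost surely, and the right side equals $w_2$. The left side is $\min(w_1,w_2)$ in both cases.

2. *Reduction.* Now let $\alpha$ be the maximizer, so that $\tau=-K'(\alpha)$. Since $v^{\mathrm T}\delta=\alpha s_2^2+\beta s_1^2$, rule (4) has $e_2=\Phi(-a)$ and $e_1=\Phi(-b)$. After division by $w_2$, the claim becomes

$$\mathcal I:=\mathbb E\min(e^{M-\tau},1)\ge\Phi(-a)+e^{-\tau}\Phi(-b).\tag{C.6}$$

Append a coordinate with $h_i=0$ and $\delta_i=\epsilon$, and continue to set $\tau=-K'(\alpha)$. This adds an independent $\mathcal N(-\epsilon^2/2,\epsilon^2)$ variable to $M$. Both sides of (C.6) are continuous in $(\alpha,\epsilon)\in J\times\mathbb R$. We may therefore assume that some $h_i$ is zero and that $\alpha\notin\{0,1\}$.

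3. *Deformation of the contour.* By Lemma 3 and conjugate symmetry,

$$\mathcal I=\chi+\frac1\pi\operatorname{Im}\int_\alpha^{\alpha+i\infty}\frac{e^{-F(z)}}{z(1-z)}\,dz,$$

where $\chi$ is $1$, $0$ or $e^{-\tau}$ according as $\alpha<0$, $0<\alpha<1$ or $\alpha>1$.

The integrand has finitely many singularities, all real, and the path $\Gamma$ of Lemma 4 avoids them. The closed upper half-plane with these points removed is simply connected. Moreover, by (C.3), $\operatorname{Re}F\to+\infty$ uniformly in vertical strips as $\operatorname{Im}z\to\infty$. By Cauchy's theorem, we may integrate along $\Gamma$ instead.

On $\Gamma$, $F$ is real and $\operatorname{Im}[dz/\{z(1-z)\}]=d\Theta$. Integration by parts gives

$$\mathcal I=\chi-\frac{\Theta(\alpha)}\pi e^{-a^2/2}+\frac1\pi\int_\Gamma\Theta\,e^{-F}\,dF.$$

Write $F=(a^2+t^2)/2$ with $t\ge0$ along $\Gamma$. At nonreal points, $\Theta\ge\Theta_0(t)$ by Lemma 5. Real points other than the starting point lie outside $[0,1]$, so there $\Theta=\pi\ge\Theta_0(t)$. Since $F$ is continuous and nondecreasing from $a^2/2$ to infinity,

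$$\mathcal I\ge\chi-\frac{\Theta(\alpha)}\pi e^{-a^2/2}+\frac1\pi\int_0^\infty\Theta_0(t)\,e^{-(a^2+t^2)/2}\,t\,dt.\tag{C.7}$$

4. *Evaluation of the bound.* Let $d=a+b>0$. Apply step 3 to the pair $\mathcal N(d,1)$, $\mathcal N(0,1)$, with the same $\tau=(a^2-b^2)/2$. Its function $F_0(z)=d^2z(1-z)/2+\tau z$ is maximized at $a/d$. The signs of $a$ and $b$ are those of $\alpha$ and $1-\alpha$, so $a/d$ and $\alpha$ lie in the same component of $\mathbb R\setminus\{0,1\}$. Hence $\chi$ and the initial value of $\Theta$ are unchanged.

The path for this pair is $z=(a+it)/d$. On it, $F_0(z)=(a^2+t^2)/2$ and $\Theta(z)=\Theta_0(t)$, so (C.7) holds with equality. With $M_0\sim\mathcal N(-d^2/2,d^2)$, the right side of (C.7) therefore equals

$$\mathbb E\min(e^{M_0-\tau},1)=\Phi(-\tau/d-d/2)+e^{-\tau}\Phi(\tau/d-d/2)=\Phi(-a)+e^{-\tau}\Phi(-b).$$

This proves (C.6). □

## References

Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics* 33, 420–431.

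Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Braun, G., Pokutta, S. and Xie, Y. (2015). Info-greedy sequential adaptive compressed sensing. *IEEE Journal of Selected Topics in Signal Processing* 9. arXiv:1407.0731.

Castro, R. M., Lugosi, G. and Savalle, P.-A. (2014). Detection of correlations with adaptive sensing. *IEEE Transactions on Information Theory* 60.

Chen, B. and Kortje, J. (2024). Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827.

Duarte-Carvajalino, J. M., Yu, G., Carin, L. and Sapiro, G. (2013). Task-driven adaptive statistical compressive sensing of Gaussian mixture models. *IEEE Transactions on Signal Processing* 61. arXiv:1201.5404.

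Dwivedi, A., Wang, S. and Tajer, A. (2022). Discriminant analysis under $f$-divergence measures. *Entropy* 24.

Gaynanova, I. and Wang, T. (2017). Sparse quadratic classification rules via linear dimension reduction. arXiv preprint.

Kadota, T. T. and Shepp, L. A. (1967). On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Transactions on Information Theory* 13.

Kwaśnicki, M. (2019). Fluctuation theory for Lévy processes with completely monotone jumps. *Electronic Journal of Probability* 24.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Advances in Applied Probability* 12.

Reboredo, H., Renna, F., Calderbank, R. and Rodrigues, M. R. D. (2016). Bounds on the number of measurements for reliable compressive classification. *IEEE Transactions on Signal Processing* 64.

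Siegel, A. F. (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika* 66.

Tajer, A., Heydari, J. and Poor, H. V. (2022). Active sampling for the quickest detection of Markov networks. *IEEE Transactions on Information Theory* 68.

Wasilkowski, G. W. and Woźniakowski, H. (1984). Can adaption help on the average? *Numerische Mathematik* 44.
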